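# A Short Proof, and a Correction, of Identifiability for Graph-Based Learning with Nonignorable Nonresponses

Claude

*Autonomous unpublished manuscript*

## Abstract

The main theorem of Zhou, Li, Zhou, Ye and Zhu (NeurIPS 2019) asserts that their Graph-based joint model with Nonignorable Missingness (GNM) is identifiable up to prediction equivalence. We show that the theorem is false as printed, so it cannot be proved at its literal full strength. We give a short proof of a corrected version. For continuous responses only a normalization of the intercepts is missing. We prove the full claim under that normalization, show that it is necessary, and drop two regularity conditions. For discrete responses the failure is substantive, since different classifiers can produce the same observed data. We recover the binary claim whenever the response law at some vertex depends on the features of another vertex, and also for ReLU networks with a convex feature domain and nonconstant log-odds. Under a spanning condition, both results extend to any number of classes.

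## 1 Introduction

In semi-supervised learning on a graph, the chance that a vertex is labelled may depend on its label. The GNM model [12] describes this situation by coupling a graph neural network for the response with a logistic model for the labelling. Theorem 3.1 of [12] states that the observed data determine both parts, up to changes of the network weights that leave the predictions unchanged.

Identifiability under nonignorable nonresponse has been approached in two ways. One uses an instrument, a covariate that affects the response but not the labelling. It is combined with a parametric outcome model [9, 11], a monotone likelihood ratio [10, 2], or a completeness condition [5]. The other relies on the functional form alone, as for normal responses [7] and generalized linear models [4, 1]. The proof in [12] takes the first route for continuous responses and the second for discrete ones.

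In this paper, we treat both cases through the likelihood ratio of two competing models. Our contributions are the following:

- We give counterexamples to both halves of the printed theorem.
- We prove a corrected theorem by a short argument with no auxiliary lemma. It rests on one observation: two distinct normal laws with a common variance, or two distinct Bernoulli laws, can both be read off from their ratio.
- We determine exactly when the continuous half holds as printed.
- We repair the discrete half without any instrument for piecewise affine networks.

## 2 Model Description

Fix a graph with $N$ vertices and adjacency matrix $A$. We use the following notation.

(i). The feature matrix $\mathbf x=[x_1,\dots,x_N]^T$ ranges over a set $\mathcal X\subset\mathbb R^{N\times p}$ of *inputs*.

(ii). The response $y_i$ is observed exactly when $r_i=1$.

(iii). $\mathscr G^A(\mathbf x;\theta_g)_i\in\mathbb R^q$ is the output of a network at vertex $i$. It may depend on all of $\mathbf x$.

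(iv). We write $x_i=(z_i,u_i)$ and $\mathbf x=[\mathbf z,\mathbf u]$, where $z_i$ is the part read by a second network $h(z_i;\theta_h)$. If no instrument is assumed, $z_i=x_i$.

(v). $s(t)=1/(1+e^{-t})$. The function $\log s$ is 1-Lipschitz, because its derivative is $1-s$.

The probability that a vertex with response $y$ and feature $z$ is labelled is
$$\pi(y,z)=s\big(a(z)+\phi y\big),\qquad a(z)=\alpha_r+\gamma^Th(z;\theta_h).\tag{1}$$
Let $f_i(y|\mathbf x)$ be the density or mass function of $y_i$. A continuous response follows
$$y_i|\mathbf x\sim N\big(m_i(\mathbf x),\sigma^2\big),\qquad m_i(\mathbf x)=\alpha+\beta^T\mathscr G^A(\mathbf x;\theta_g)_i,\tag{2}$$
where $\sigma>0$ may be unknown. A response with classes $1,\dots,K$ follows
$$f_i(k|\mathbf x)=\frac{e^{\eta_{ik}(\mathbf x)}}{\sum_{l=1}^K e^{\eta_{il}(\mathbf x)}},\qquad \eta_{ik}(\mathbf x)=\alpha_k+\beta_k^T\mathscr G^A(\mathbf x;\theta_g)_i.\tag{3}$$
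As usual, one reference class has $\alpha_k=0$ and $\beta_k=0$; otherwise (3) is trivially unidentifiable. All other intercepts range freely over $\mathbb R$. We collect the parameters in $\theta$, and use primes for quantities computed from a second value $\theta'$.

## 3 Identifiability

We first recall the printed theorem and show where it fails, and then state the corrected results. Their proofs are in the supplementary material below.

### 3.1 The printed statement

**Definition 3.1** ([12]). *Write $\theta\sim\theta'$ if the two values have the same $\alpha$, $\alpha_r$ and $\phi$, and give the same functions $\beta^T\mathscr G^A$ and $\gamma^Th$. In (3), this is required class by class. The model is identifiable on the **Prediction-Equivalent Quotient** (PEQ) space if*
$$f_i(y|\mathbf x)\,\pi(y,z_i)=f_i'(y|\mathbf x)\,\pi'(y,z_i)\quad\text{for all } i,\mathbf x,y\tag{4}$$
*implies $\theta\sim\theta'$.*

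Theorem 3.1 of [12] uses three conditions, each imposed for all network weights:

- (A1) $\beta\ne0$, and some two inputs give different values of $\mathscr G^A$ at every vertex.
- (A2) $\beta\neq0$, and for every $\mathbf z$, some two inputs $[\mathbf z,\mathbf u_1]$, $[\mathbf z,\mathbf u_2]$ give different values of $\mathscr G^A$ at every vertex.
- (A3) $\gamma\ne0$, and $h$ is nonconstant.

It makes two claims.

**Claim D.** The discrete model (1), (3) is identifiable on the PEQ space under (A1).

**Claim C.** If $f_i$ depends on $\mathbf u$ while $\pi$ does not, the continuous model (1), (2) is identifiable on the PEQ space under (A2) and (A3).

**Example 1** (Claim C fails). Let $x_i=(z_i,u_i)\in\mathbb R^2$, $\mathscr G^A(\mathbf x;\theta_g)_i=u_i+\theta_g$, $h(z)=z$ and $\beta=\gamma=1$. All hypotheses hold. With the other parameters fixed, $(\alpha,\theta_g)=(1,0)$ and $(0,1)$ satisfy (4), but they have different $\alpha$.

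This defect does not affect prediction. The next two do.

**Example 2** (Claim D fails for every $K\ge3$ and every architecture). Take any $\mathscr G^A$ as in (A1), any $b\neq0$, and put $t=b^T\mathscr G^A(\mathbf x;\theta_g)_i$. Take $\gamma=\gamma'=0$, which (A1) permits, and
$$\pi_k=s\big(k-\tfrac{K+1}2\big),\qquad \pi_k'=s\big(\tfrac{K+1}2-k\big)=\pi_{K+1-k}.$$
Let $v_1=v_K=e^t$, and let $v_k=1$ for the other classes. By symmetry, $Z=\sum_kv_k/\pi_k$ equals $\sum_kv_k/\pi_k'$. Hence
$$f_i(k|\mathbf x)=\frac{v_k}{\pi_kZ},\qquad f_i'(k|\mathbf x)=\frac{v_k}{\pi'_kZ}$$
both have the form (3), and both sides of (4) equal $v_k/Z$. However, $\phi=1$ and $\phi'=-1$. Wherever $t\geq 0$, the first model predicts class $1$ and the second predicts class $K$.

**Example 3** (Claim D fails for $K=2$). Code the classes as $0,1$, which only shifts $\alpha_r$. Let $p=1$, $\mathscr G^A(\mathbf x)_i=x_i$ and $h(x)=\log(1+e^x)-\log(1+e^{x+1})$. Writing $x=x_i$, take
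$$f=\frac{e^{xy}}{1+e^x},\quad \pi=s\big(h(x)+y\big),\qquad f'=\frac{e^{(x+1)y}}{1+e^{x+1}},\quad\pi'=s\big(-h(x)-y\big).$$
Since $f'=fe^{h(x)+y}$ and $e^ts(-t)=s(t)$, equation (4) holds. Conditions (A1) and (A3) hold, yet $f\ne f'$. If $x$ is restricted to $\{0,1\}$, then $h$ is affine on its domain, so even linear logistic models fail.

The examples correspond to two steps in Section 2.2 of the supplement of [12]. Part (i) there equates two sums of exponentials term by term, which (A1) does not justify. Part (ii) omits the intercepts when it compares the constant terms of two polynomials in $y$.

### 3.2 The corrected statement

The conclusion that matters for prediction is
$$\phi=\phi',\qquad a(z_j)=a'(z_j),\qquad f_j(\cdot|\mathbf x)=f_j'(\cdot|\mathbf x)\qquad\text{for all } j,\mathbf x.\tag{5}$$
Definition 3.1 also separates the intercepts from the networks, which requires a normalization.

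(N) *If two admissible functions $(i,\mathbf x)\mapsto\beta^T\mathscr G^A(\mathbf x;\theta_g)_i$ differ by a constant, that constant is zero. The same holds for $\gamma^Th$, and for each $\beta_k^T\mathscr G^A$ in (3).*

Condition (N) holds if each network vanishes at some fixed argument for all weights. The bias-free ReLU graph convolutional network does so when $0\in\mathcal X$. Any model can be brought into this form by subtracting from each network its value at a fixed vertex and input. The intercepts absorb the change, so the family of distributions stays the same.

**Theorem 3.1.** *Let $\mathscr G^A$, $h$ and $\mathcal X$ be arbitrary. Assume that $\theta$ satisfies the following condition.*

*(B1) For some vertex $i$ and some value $z$, the family $\mathcal F=\{f_i(\cdot|\mathbf x):\mathbf x\in\mathcal X,\ z_i=z\}$ has at least two members under model (2), or spans $\mathbb R^K$ under model (3).*

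*Then every $\theta'$ satisfying (4) satisfies (5). If (N) also holds, then $\theta\sim\theta'$.*

The instrument hypothesis of Claim C implies (B1), so that claim is settled completely.

**Corollary 3.2.** *In the continuous model, suppose that at every admissible parameter value $f_i$ depends on $\mathbf u$ while $\pi$ does not. Then (4) implies (5), and the model is identifiable on the PEQ space if and only if (N) holds. Conditions (A2) and (A3) are not needed.*

Two distinct probability vectors span $\mathbb R^2$. Thus for binary responses, too, (B1) asks only for two different laws. Moreover, $h$ never reads the features of other vertices, so these features are instruments automatically. For binary or continuous responses, (B1) therefore holds as soon as the law of one $y_i$ can be changed by altering features at other vertices. Claim D for $K=2$ is then true under (N), for any $h$.

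For ReLU networks, the discrete model needs no instrument at all.

**Theorem 3.3.** *Consider model (1), (3) with $\mathcal X=D^N$, where $D\subset\mathbb R^p$ is convex. Suppose that, for all weights, $\mathscr G^A$ and $h$ are continuous and piecewise affine with finitely many pieces on each line segment. Assume that $\theta$ satisfies the following condition.*

*(B2) The function $a$ is nonconstant, or the vectors $f_i(\cdot|\mathbf x)$, over all $i$ and $\mathbf x$, span $\mathbb R^K$.*

*Then the conclusions of Theorem 3.1 hold.*

For $K=2$, the spanning condition says that the log-odds are nonconstant, which follows from (A1) when $q=1$. Example 3 shows that neither convexity nor piecewise affinity can be dropped. Example 2 shows that for $K\geq3$, spanning cannot be weakened to nonconstancy in either theorem. We do not claim that (B1) or (B2) is necessary.

### 3.3 Comparison with earlier proofs

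For continuous responses, the proof in [12] first establishes a lemma with three further conditions, by multiplying two instances of (4). It then verifies these conditions by expanding products of normal densities, and is written out only for $q=1$ and a common variance. The general instrument theorems [10, 2] go through monotone likelihood ratios. The results of [7] rest on a tail analysis, which under a logistic mechanism leaves the sign of $\phi$ to be resolved separately.

Our proof uses one ratio and reads the mean from the slope and root of a line. It covers every $q$ and unknown variance, and needs the instrument to act at only one vertex and one value of $z$. We know of no shorter proof.

Several ingredients are not ours. Cancelling the labelling probability with an instrument is standard [9, 10, 11], and ratios of two candidate models are used in [8]. The spanning step is the finite case of completeness [5, 2]. That $\phi$ determines the rest of the model underlies [6] and [1]. For normal responses, conclusion (5) is essentially known from [10, 7], so our contribution there is the proof and the exact role of (N).

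Examples 2 and 3 adapt the sign reversal used for normal responses in [10, 7, 12]. Features of other vertices serve as instruments in the study of peer effects [3]. The closest predecessors of Theorem 3.3 are the results for generalized linear models in [4, 1].

---

# Supplementary Material

## 1 Theorem Proofs

### 1.1 Proof of Theorem 3.1

Take $i$ and $z$ from (B1). By (4), the ratio
$$w(y):=\frac{f_i'(y|\mathbf x)}{f_i(y|\mathbf x)}=\frac{\pi(y,z)}{\pi'(y,z)}\tag{6}$$
is the same function of $y$ for all $\mathbf x$ with $z_i=z$. We show that $w\equiv1$.

**Part (i): discrete responses.** Every $f\in\mathcal F$ satisfies $\sum_kf(k)(w(k)-1)=1-1=0$. Since $\mathcal F$ spans $\mathbb R^K$, we get $w\equiv1$.

**Part (ii): continuous responses.** The right side of (6) shows that $\log w$ is Lipschitz. The logarithm of the ratio of normal densities therefore has no $y^2$ term, so $\sigma=\sigma'$. With $m=m_i(\mathbf x)$ and $m'=m_i'(\mathbf x)$,
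$$\sigma^2\log w(y)=(m'-m)\Big(y-\frac{m+m'}2\Big).$$
If $w\not\equiv1$, this line has nonzero slope, and $m$ equals its root minus half its slope. Then $m$ is the same for all $\mathbf x$ with $z_i=z$, contrary to (B1). Hence $w\equiv1$.

**Conclusion of both parts.** From $w\equiv1$ we get $a(z)+\phi y=a'(z)+\phi'y$ for all $y$, so $\phi=\phi'$. Now take any $j$ and $\mathbf x$. If $a(z_j)>a'(z_j)$, then $\pi>\pi'$ for every $y$. By (4), $f_j<f_j'$ for every $y$, which is impossible because both have total mass one. The reverse inequality fails in the same way. Thus $a(z_j)=a'(z_j)$, and (4) gives $f_j=f_j'$. This proves (5).

Equal laws have equal means in (2), and equal log-odds against the reference class in (3). So by (5), each network term differs from its primed version by a constant, namely the opposite of the difference of the intercepts. Under (N) these constants vanish, and $\theta\sim\theta'$. ∎

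### 1.2 Proof of Corollary 3.2

Dependence on $\mathbf u$ means that $f_i(\cdot|[\mathbf z,\mathbf u_1])\ne f_i(\cdot|[\mathbf z,\mathbf u_2])$ for some $i,\mathbf z,\mathbf u_1,\mathbf u_2$. This gives (B1), so Theorem 3.1 yields (5) and the sufficiency of (N).

Conversely, suppose that (N) fails for $\mathscr G^A$, so that
$$\beta^T\mathscr G^A(\mathbf x;\theta_g)_i-\beta'^T\mathscr G^A(\mathbf x;\theta_g')_i\equiv c\ne0.$$
Set $\alpha'=\alpha+c$ and keep the remaining parameters equal. Then (4) holds but $\theta\not\sim\theta'$. If (N) fails for $h$, shift $\alpha_r$ instead. ∎

### 1.3 Proof of Theorem 3.3

It suffices to show that the ratio (6) is identically one at a single vertex and input. The conclusion of Section 1.1 then applies unchanged.

**Part (i): $a$ and $a'$ are both constant.** Then $w$ is the same for all $i$ and $\mathbf x$, and $\sum_kf_i(k|\mathbf x)(w(k)-1)=0$. By (B2) these vectors $f_i(\cdot|\mathbf x)$ span $\mathbb R^K$, so $w\equiv1$.

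**Part (ii): one of them is nonconstant.** This part does not use (B2), so by symmetry we may assume that $a$ is nonconstant. Choose a vertex $i$ and a segment $\mathbf x(t)$ in $\mathcal X$ along which $a(z_i)$ varies. On some open subinterval, all of $a,a',\eta_{ik},\eta_{ik}'$ are affine in $t$ and $a$ has nonzero slope. Orient $t$ so that this slope is positive.

Extend these affine functions to all $t\in\mathbb R$, and define $f_k,f_k',\pi_k,\pi_k'$ from them by (1) and (3). The identity $f_k\pi_k=f_k'\pi_k'$ holds on an interval and both sides are real analytic, so it holds on $\mathbb R$. Put $w_k=f_k'/f_k=\pi_k/\pi_k'$. Then
$$\log\frac{w_k}{w_1}=(\eta_{ik}'-\eta_{i1}')-(\eta_{ik}-\eta_{i1})=\log\frac{\pi_k}{\pi_1}-\log\frac{\pi_k'}{\pi_1'}.$$
The middle expression is affine in $t$. The last is bounded in absolute value by $(K-1)(|\phi|+|\phi'|)$, because $\log s$ is 1-Lipschitz. Hence $w_k=c_kw_1$ for constants $c_k>0$. Since $\sum_kf_kw_k=1$,
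$$\frac{\pi_1'}{\pi_1}=\frac1{w_1}=\sum_kc_kf_k\le\max_kc_k.\tag{7}$$

As $t\to-\infty$ we have $\pi_1\to0$, so (7) gives $\pi_1'\to0$. Thus $a'$ also has positive slope. As $t\to+\infty$, every $\pi_k$ and $\pi_k'$ therefore tends to one, and so every $c_k$ equals one. Now (7) gives $w_k=w_1=1$ for all $k$ and $t$, in particular on the original subinterval. ∎
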